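# Multicalibration by Retracting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online forecasting strategies can be turned into reductions from learning tasks to a multiaccuracy oracle. Are these the best possible reductions? We show that they are not. A reduction may give a forecast *negative* weight in some rounds, provided that the total weight of each forecast is nonnegative at the end. With such retractions, the squared calibration error on any sequence of $T$ outcomes can be made $\mathrm{polylog}(T)/T$.

It follows that swap multicalibration takes $\tilde O(1/\varepsilon^2)$ calls to a conditional multiaccuracy oracle, and that swap agnostic learning for the squared loss takes $\tilde O(1/\varepsilon)$. Both bounds are optimal up to logarithms. The first improves an $O(1/\varepsilon^3)$ bound of Casacuberta et al., and we prove that no forecaster without retractions can bring the exponent below $2.08$. We also show that signed weights characterize exactly the worst-case error of any rule that combines the oracle's responses pointwise.

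## 1 Introduction

Fix a distribution over pairs $(x,y)\in\mathcal X\times\{\pm1\}$ and a class $\mathcal C$ of tests $c:\mathcal X\to[\pm1]$. Consider two problems in which information arrives in rounds.

1. An adversary reveals numbers $r_1,r_2,\dots$, and we must forecast each one before seeing it. The forecasts should be calibrated.
2. An oracle reveals predictors $r_1,r_2,\dots$, each of which imitates the label on every cell of a partition that we choose. We must combine them into a multicalibrated predictor.

Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala [CGK+26] showed that a solution to the first problem solves the second. One runs the forecaster at each point $x$ on the sequence $r_1(x),r_2(x),\dots$ and outputs the forecast of a random round. This principle underlies their equivalence between multiaccuracy and agnostic learning.

We ask whether the principle has a converse: *is combining imitations as hard as forecasting?* We first define the oracle and the goals. As in [CGK+26], the class $\mathcal C$ contains the constant $1$ and is closed under negation and convex combinations.

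**The Oracle.** A query to a *conditional multiaccuracy oracle* is a function $f$ on $\mathcal X$ with finitely many level sets. The oracle has error $\alpha$ if its response $r:\mathcal X\to[\pm1]$ always satisfies
$$\mathbb E\Big[\sup_{c\in\mathcal C}\big|\mathbb E[c(x)(y-r(x))\mid f(x)]\big|\Big]\le\alpha .$$
A query with $K$ level sets can be answered using $O(K^2/\alpha)$ calls to an ordinary multiaccuracy oracle of error $\Omega(\alpha/K)$ [CGK+26, Theorem 1.2].

**The Goals.** Let $p=p(x)$ be a randomized predictor. Following [GKR23], its *swap multicalibration error* and its *swap regret* are
$$\sup_{(c_v)}\mathbb E[c_p(x)(y-p)]\qquad\text{and}\qquad \sup_{(c_v)}\mathbb E\big[(y-p)^2-(y-c_p(x))^2\big].$$
The suprema choose a separate $c_v\in\mathcal C$ for each predicted value $v$. Making the swap regret small is called swap agnostic learning.

### 1.1 Main Result

For swap multicalibration error $\varepsilon$, the reduction of [CGK+26, Theorem 1.4] makes $O(1/\varepsilon^3)$ queries, each with $O(1/\varepsilon^2)$ level sets. Their Lemma 4.4 shows that this number of queries is tight for their algorithm with any constant step size. Plain agnostic learning takes only $\Theta(1/\varepsilon^2)$ queries. We close this gap.

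**Theorem 1.1 (Main).** *For every $T\ge2$ there is a reduction that makes at most $T$ queries, each with $\tilde O(T)$ level sets, and has no other access to the data. If the oracle has error $\alpha$, the reduction outputs a randomized predictor with*

- *swap multicalibration error $O(T^{-1/2}\log^4T+\alpha\log^2T)$, and*
- *swap regret $O(T^{-1}\log^8T+\alpha\log^2T)$.*

*The queries and the predictor are computed at $x$ from the responses at $x$ using $\mathrm{poly}(T)$ arithmetic operations.*

The rates $T^{-1/2}$ and $T^{-1}$ are the best possible for black-box reductions (Proposition 4.1). They are also the rates that [CGK+26] obtain for a single loss with no swapping. Our queries are no finer than theirs, up to logarithms. Hence the number of ordinary multiaccuracy calls also drops, from $O(1/\varepsilon^8)$ to $\tilde O(1/\varepsilon^7)$. We do not claim that this last count is optimal.

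The proof goes through the following game.

**Definition 1.2 (Forecasting with Stakes).** In each round $t$, the Predictor chooses finitely supported *stakes* $g_t:[\pm1]\to\mathbb R$ as a function of $r_1,\dots,r_{t-1}$. Nature then chooses $r_t\in[\pm1]$. The *mass* and the *error* of a value $v$ are
$$n_v=\sum_t g_t(v),\qquad e_v=\sum_t g_t(v)(r_t-v).$$
All masses must be nonnegative at the end. A negative stake is a *retraction*.

An ordinary forecaster is the special case in which $g_t$ is $1/T$ times the distribution of its forecast.

**Theorem 1.3 (With Retractions).** *For every integer $N\ge16$ there is a strategy with $O(N\log^2N)$ rounds that guarantees, on every sequence,*
$$1-\frac1N\le\sum_v n_v\le1,\qquad \sum_v\frac{e_v^2}{n_v}=O\Big(\frac{\log^6N}{N}\Big).$$
*Every $g_t$ satisfies $\|g_t\|_1\le1/N$ and belongs to a fixed set of $O(N\log^6N)$ vectors.*

By Cauchy–Schwarz, this gives $\sum_v|e_v|=\tilde O(T^{-1/2})$ in $T$ rounds. Retractions are necessary for this rate.

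**Theorem 1.4 (Without Retractions).** *Suppose that a $T$-round strategy uses only nonnegative stakes and always ends with total mass at least $1/2$. Then $\sum_v|e_v|=\Omega(T^{-0.48})$ on some sequence.*

So the principle of [CGK+26] needs $\Omega(\varepsilon^{-2.08})$ queries, whichever forecaster it uses and however it weights the rounds. Section 5 shows that the principle does have a converse once signs are allowed.

### 1.2 Why Forecasting Is Harder

A forecaster can correct an error at $v$ only if Nature later moves to the appropriate side of $v$. Nature need not do so.

**A Guiding Example.** Suppose the outcomes have mean $0$ in the first half of the game and equal $1/2$ in the second half. We stake a total of $1/2$ on the value $0$ in the first half, and by chance end that half with $e_0=\delta>0$. Any further positive stake on $0$ makes this error worse. A total stake of $-2\delta$ in the second half removes it and leaves mass $1/2-2\delta$.

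This move is unavailable to someone who must announce a forecast each day. It is available to a reduction, because the oracle's guarantee is linear and two-sided. We may replace $r_t$ by $y$ under any weight that is constant on the cells of query $t$, whatever its sign. Only the final masses are used as probabilities.

### 1.3 Algorithm Overview

**Step 1: Depositing.** We run an ordinary forecaster on a dyadic grid that is refined where it is used. Each value ends with a scale $\sigma$ such that $|e_v|/n_v=\tilde O(\sigma)$. Newly opened values receive reduced stakes. This ensures that, before normalization, the values of scale $\sigma$ in any window of width $\sigma$ contribute only $\tilde O(1)$ to $\sum_v e_v^2/n_v$.

**Step 2: Dueling.** Nature can prevent us from correcting $v$ by keeping the outcomes near $v$ on average. It cannot do this for two distant values at once. We therefore correct two values together, and at least one correction succeeds. Knockout tournaments then correct all but about one window's worth of values at each scale.

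**Step 3: Normalizing.** Corrections change the total mass unpredictably. We repeat the first two steps with shrinking stakes until it is almost $1$.

### 1.4 Related Work

Multiaccuracy and multicalibration come from [TTV09, HKRR18]. Post-processing a single multiaccurate predictor need not give even a weak learner [CGKR25]. If the oracle performs *regression* on each level set, then $O(1/\varepsilon^2)$ rounds give swap multicalibration by a potential argument [GHK+23]. Theorem 1.1 nearly matches this with an oracle whose responses may be independent of the label.

A footnote in [CGK+26] states without proof that their non-swap rates persist when only the comparator is swapped. For the squared loss, Theorem 1.1 establishes such a rate up to logarithms. The linearly weighted averages that they use for omniprediction do not achieve it. To see this, let $y=x$ be a uniform bit and let $\mathcal C$ consist of the constants. The oracle may answer $0$ for $T/2$ rounds and $x$ afterwards. With constant probability the prediction is then $\lambda y$ with $0<\lambda\le3/4$, so the swap regret is constant.

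Online calibration begins with [FV98]. Qiao and Valiant [QV21] ruled out cumulative error $\tilde O(\sqrt T)$. Dagan et al. [DDF+25] improved both the upper and the lower bound; see also [OSC26]. Theorem 1.4 adapts the recursive binary search of [QV21] to fractional stakes of varying size. For squared error, Fishelson et al. [FKO+25] obtain the normalized rate $\tilde O(T^{-2/3})$ with nonnegative fractional stakes.

Several of our ingredients are standard. Step 1 mixes adjacent forecasts at a sign change of a potential, as in [Fos99, GJN+22]. It refines its grid in the manner of zooming algorithms [KSU08]. Step 2 uses online gradient descent [Zin03]. Section 5 is an instance of the duality between martingale inequalities and pathwise hedging [BN14].

## 2 Preliminaries

We write $[\pm1]=[-1,1]$. In Section 3 and Appendix A, $N\ge16$ and $L=\lceil\log_2N\rceil$.

The *dyadic intervals of depth $j$* divide $[\pm1]$ into $2^j$ closed intervals of length $2^{1-j}$. Distinct dyadic intervals have distinct midpoints.

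The *cost* of a value is $e_v^2/n_v$, with $0/0=0$. Multiplying all stakes by $\lambda>0$ multiplies costs by $\lambda$. Cauchy–Schwarz gives
$$\frac{(e+e')^2}{n+n'}\le\frac{e^2}{n}+\frac{e'^2}{n'}.\tag{1}$$
The *menu* of a strategy is the set of stake vectors that it can play, over all rounds and all sequences.

## 3 Upper Bounds

### 3.1 From Stakes to Predictors

*Proof of Theorem 1.1 from Theorem 1.3.* We may assume that $T$ is large. Choose $N=\Theta(T/\log^2T)$ so that the strategy has at most $T$ rounds. Run it at each $x$ on the sequence $r_1(x),r_2(x),\dots$. Query $t$ is the map that sends $x$ to its stake vector $g_t$. This map depends only on earlier responses, and it has at most one level set per menu item.

The predictor outputs $v$ with probability $n_v(x)$. It outputs $0$ with the remaining probability, which is at most $1/N$.

Pointwise, $n_v(y-v)-e_v=\sum_tg_t(v)(y-r_t)$. Conditioning the $t$-th term on query $t$ shows that, for every family $(c_v)$ in $\mathcal C$,
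$$\Big|\sum_v\mathbb E[n_vc_v(y-v)]-\sum_v\mathbb E[c_ve_v]\Big|\le\frac{T\alpha}{N}.\tag{2}$$
Let $P=O(\log^6N/N)$ bound the total cost. Then $\sum_v|e_v|\le\sqrt P$ at every $x$, so the swap multicalibration error is at most $\sqrt P+T\alpha/N+1/N$.

For swap regret, write
$$(y-v)^2-(y-c_v)^2=2(c_v-v)(y-v)-(c_v-v)^2.$$
Apply (2) to the tests $(c_v-v)/2$, which lie in $\mathcal C$. The swap regret is at most
$$\sup_{(c_v)}\mathbb E\sum_v\big[2(c_v-v)e_v-(c_v-v)^2n_v\big]+\frac{4T\alpha+1}{N}\le P+\frac{4T\alpha+1}{N}.\qquad\blacksquare$$

The same predictor is a swap omnipredictor for the losses of [CGK+26]. These satisfy $\ell(y,a)=\ell(v,a)-a(y-v)$ and have best responses $k_\ell(v)\in[\pm1]$, so
$$\ell(y,k_\ell(v))-\ell(y,c)\le(c-k_\ell(v))(y-v).$$
The excess loss is therefore at most twice the swap multicalibration error, even when both $\ell$ and $c$ depend on $v$.

### 3.2 Depositing and Dueling

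We prove the next two lemmas in Appendix A.

**Lemma 3.1 (Deposits).** *There are an absolute constant $A\in\mathbb N$ and an $N$-round strategy with nonnegative stakes, $\|g_t\|_1\le1$, and a menu of size $O(NL^5)$, with the following properties. At the end, each value in use has a type $(i,j)$ with $0\le i\le j$ and $2^j\le2\sqrt N$, and it is the midpoint of a dyadic interval of depth $j$. Moreover:*

- **(a)** *The total mass lies in $[N/50,N]$.*
- **(b)** *The values with $i=0$ have total mass at most $2$.*
- **(c)** *Each value with $i\ge1$ satisfies $n_v\ge8^i2^{-j}/16$ and $|e_v|\le E_{ij}:=AL\,4^i2^{-j}$.*
- **(d)** *The sum of $4^i$ over the values with $i\ge1$ is at most $4N$.*

**Lemma 3.2 (Duels).** *Let $v<v'$ be values at distance $D$ whose current errors are at most $2E$ in absolute value. Let $\tau\ge(80L/D)^2$ be an integer. There is a strategy of at most $\tau$ rounds that stakes only on $v$ and $v'$, with $\|g_t\|_1\le16E/(D\tau)$, after which:*

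- *one of the two values, called* settled*, has absolute error at most $E/2$;*
- *the absolute error of the other has grown by at most $E/L$.*

*For given $v,v',E,\tau$, its menu has size $O(L/D)$.*

### 3.3 Achieving Calibration

**Lemma 3.3 (One Epoch).** *There is a strategy with at most $5NL$ rounds, $\|g_t\|_1\le1$, and a menu of size $O(NL^5)$. It always ends with nonnegative masses, total mass in $[N/100,3N/2]$, and total cost $O(L^6)$.*

*Proof.* First run Lemma 3.1. Let $B=512AL^2$, and process the types $(i,j)$ with $i\ge1$ one after another.

Number the midpoints of depth $j$ from left to right. Group the values of type $(i,j)$ by their number modulo $B2^{j-i}$. A group has at most $2^i\le2^L$ members, and any two of them are at distance $D\ge2B2^{-i}$. In particular, $\tau=4^i$ is admissible in Lemma 3.2.

Each group goes through stages $s=0,\dots,L-1$. In stage $s$, put $E=2^{-s}E_{ij}$ and run a balanced knockout tournament among the members that have not been retired. Each match is a duel with parameters $E$ and $\tau=4^i$, and the matches are played one at a time. The settled value leaves the tournament and the other advances. The last remaining value is *retired* and receives no more stakes.

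We claim that every unretired member begins stage $s$ with absolute error at most $E$. For $s=0$ this is (c). In one tournament a value plays at most $L$ duels, so its absolute error stays at most $2E$ and Lemma 3.2 applies throughout. Every member except the retired one is settled, which proves the claim for $s+1$.

*Masses.* A duel changes a mass by at most $16E/D\le8\cdot2^iE/B$. Over all stages, the change is at most
$$\frac{16L\,2^iE_{ij}}{B}=\frac{8^i2^{-j}}{32}.$$
By (c), this is at most half of the deposited mass. Hence all masses are nonnegative, and (a) gives the bounds on their sum.

*Cost.* A value of type $(i,j)$ with final absolute error at most $\theta E_{ij}$ has cost at most
$$\frac{\theta^2E_{ij}^2}{8^i2^{-j}/32}=32A^2L^2\theta^2\,2^{i-j}.$$
Stage $s$ retires at most one value from each of $B2^{j-i}$ groups, and these values have $\theta=2^{1-s}$. The retired values of one type therefore cost $O(BL^2)=O(L^4)$. There are $O(L^2)$ types.

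The other values with $i\ge1$ have $\theta=2^{-L}\le1/N$. There are $O(\sqrt N)$ of them, so they cost $O(1)$. Values with $i=0$ received only nonnegative stakes, so $|e_v|\le2n_v$, and by (b) they cost at most $8$. The total is $O(L^6)$.

*Rounds and stakes.* A tournament has fewer duels than entrants. By (d), all duels together take at most $4NL$ rounds. Their stake vectors have norm at most $8AL2^{i-j}/B\le1$.

*Menu.* Fix a type and a stage. Summing $O(L/D)$ over all pairs of midpoints of depth $j$ gives
$$O\Big(L\cdot2^j\sum_{k\le2^j}\frac{2^j}{k}\Big)=O(NL^2).$$
There are $O(L^3)$ choices of type and stage. $\blacksquare$

*Proof of Theorem 1.3.* Let $\delta$ be $1$ minus the current total mass, so initially $\delta=1$. While $\delta>1/N$, run a fresh copy of Lemma 3.3 with all stakes multiplied by $\lambda$, the largest integer power of $2$ that is at most $\delta/(2N)$.

Such an epoch adds mass between $\delta/400$ and $3\delta/4$. The total mass after each epoch is therefore at most $1$, and there are at most $400L$ epochs. We pad with zero stakes to a fixed length $O(NL^2)$.

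An epoch costs $O(\lambda L^6)$ and adds mass at least $\lambda N/100$. The factors $\lambda$ thus sum to at most $100/N$, and (1) bounds the total cost by $O(L^6/N)$. Finally, $\lambda\le1/N$, and $\lambda$ has $O(L)$ possible values. $\blacksquare$

## 4 Lower Bounds

### 4.1 Lower Bounds for Reductions

The symmetric-function example of [CGK+26, Theorem 4.1] shows that our rates are optimal among pointwise reductions. Hiding it in a large domain removes that restriction. A *black-box reduction* knows the feature distribution but not $\mathcal C$. It may draw labeled samples, read the entire table of every response, and compute without limit.

**Proposition 4.1.** *Fix $T,K,m$ and $\alpha>0$. Suppose that a black-box reduction uses $m$ labeled samples and $T$ queries with at most $K$ level sets each. In the worst case over instances and oracles of error $\alpha$, its expected swap multicalibration error is $\Omega(T^{-1/2})$ and its expected swap regret is $\Omega(1/T)$.*

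*Proof.* Let $x$ be uniform on $[M]$, where $M\to\infty$. Give each point independent uniform signs $b_1(x),\dots,b_{T+1}(x)$, with sum $S(x)$. The label is $b_{T+1}$, and $\mathcal C$ consists of all $[\pm1]$-valued functions of $S$. Consider the oracle that answers query $t$ with $b_t$.

Condition on the samples, the reduction's coins, and $b_1,\dots,b_{t-1}$. At an unsampled point, exchanging $b_t$ and $b_{T+1}$ preserves both $S$ and the conditional law. For each $k$, the variables $\mathbf 1[S(x)=k](b_{T+1}(x)-b_t(x))$ at unsampled points are therefore independent and have mean zero.

The error of the response is $1/M$ times a sum of at most $K(T+2)$ terms, one for each level set and each $k$. Each term is the absolute value of a sum of these variables. By Cauchy–Schwarz, the expected error is at most
$$2\sqrt{K(T+2)/M}+2m/M=o(1).$$
Let the oracle return the true labels whenever its error would exceed $\alpha$. This makes it valid and changes the run with probability $o(1)$.

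In the unmodified run, the output $p$ is independent of the unsampled labels. Take expectations over the instance as well. The constant tests $c_v=-\mathrm{sign}(v)$ give $\mathbb E|p|-o(1)$. The test $\mathrm{sign}(S)$ gives at least $\Omega(T^{-1/2})-\mathbb E|p|$. One of the two is $\Omega(T^{-1/2})$.

Finally, $\mathbb E(y-p)^2\ge1-o(1)$, whereas $S/(T+1)$ has expected squared loss $1-1/(T+1)$. $\blacksquare$

### 4.2 Lower Bounds Without Retractions

To prove Theorem 1.4, Nature holds its mean fixed until noise has created some error nearby. It then moves to the side from which nonnegative stakes cannot remove the larger half of that error in expectation. Recursion preserves more error than a single mean would create. Appendix B gives the details.

The theorem also covers randomized forecasters. Averaging the stakes over their coins does not increase the expected error on any fixed sequence.

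## 5 Every Pointwise Reduction Is a Signed Strategy

Fix finite sets $R,V\subseteq[\pm1]$ with $\pm1\in R$. A *combining rule* $\pi$ assigns a distribution on $V$ to each sequence in $R^T$. It defines the predictor that outputs $v$ with probability $\pi_v(r_1(x),\dots,r_T(x))$.

Let $\mathrm{err}(\pi)$ be the supremum of this predictor's swap multicalibration error. The supremum ranges over all data distributions, all classes, and all $R$-valued responses such that $r_t$ has error $0$ on the query $(r_1,\dots,r_{t-1})$. Coarser queries or a less accurate oracle can only increase the worst-case error.

**Theorem 5.1.** *For every combining rule,*
$$\mathrm{err}(\pi)=\min_{g,h}\ \max_{r\in R^T,\ y\in\{\pm1\}}\Big\{\sum_{v\in V}\big|e_v+(\pi_v-n_v)(y-v)\big|+\sum_th_t\,(y-r_t)\Big\}.$$
*Here $g_t\in\mathbb R^V$ and $h_t\in\mathbb R$ range over all functions of $r_1,\dots,r_{t-1}$.*

Thus every guarantee for a combining rule has a sequence-by-sequence proof that uses signed stakes and one side bet $h$. Our strategy has $h=0$ and $\|\pi-n\|_1\le1/N$.

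*Proof.* Let $\Omega=R^T\times\{\pm1\}$. The expression inside the absolute value equals
$$F_v=\pi_v\,(y-v)-\sum_tg_t(v)(y-r_t).$$
The maximum in the theorem therefore equals the maximum of
$$\sum_v\int F_v\,d\nu_v+\int\sum_th_t\,(y-r_t)\,d\mu$$
over probability measures $\mu$ on $\Omega$ and signed measures $\nu_v$ with $|\nu_v|\le\mu$.

Linear programming duality exchanges the minimum and the maximum. The minimum over $g,h$ is then $-\infty$ unless $y-r_t$ integrates to zero, under $\mu$ and under every $\nu_v$, on each event that fixes $r_1,\dots,r_{t-1}$. These constraints are feasible, for example with $r_t=y$ for all $t$. So the right-hand side is the maximum of $\sum_v\int\pi_v\,(y-v)\,d\nu_v$ subject to them.

Any instance and family $(c_v)$ give a feasible point with the same objective. Take $\mu$ to be the law of $(r(x),y)$, and put $\nu_v(\omega)=\mathbb E[c_v(x)\mathbf 1\{(r(x),y)=\omega\}]$.

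Conversely, any feasible point gives an instance. Draw $x\in\Omega$ from $\mu$ and read the responses and the label from its coordinates. Put $c_v=d\nu_v/d\mu$, and let $\mathcal C$ be the convex hull of $\pm1$ and all $\pm c_v$. The constraints say that every response has error $0$. $\blacksquare$

## References

- [BN14] M. Beiglböck, M. Nutz. Martingale inequalities and deterministic counterparts. *Electronic Journal of Probability*, 2014.
- [CGK+26] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346.
- [CGKR25] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold. How global calibration strengthens multiaccuracy. arXiv:2504.15206.
- [DDF+25] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC 2025.
- [FKO+25] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, Y. Teng. Full swap regret and discretized calibration. arXiv:2502.09332.
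- [Fos99] D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 1999.
- [FV98] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- [GHK+23] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. ICML 2023.
- [GJN+22] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS 2022.
- [GKR23] P. Gopalan, M. Kim, O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS 2023.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
- [KSU08] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC 2008.
- [OSC26] Optimal sequential calibration. arXiv:2612.31356.
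- [QV21] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. STOC 2021.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Deferred Proofs From Section 3

*Proof of Lemma 3.1.* A *slot* is a pair $\sigma=(J,i)$, where $J$ is a dyadic interval of depth $j$ and $0\le i\le j$. The intervals of the *active* slots always tile $[\pm1]$. Initially the only active slot is $([\pm1],0)$.

In each round we choose a probability vector $w_t$ on the active slots, as described below. The *load* of a slot is $m_\sigma=\sum_tw_t(\sigma)$. Once its load is at least $4^i$, the slot closes. If $i<j$, it is replaced by $(J,i+1)$. If $i=j$, then $J$ *splits*, and its two halves become active with index $0$.

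Every load is at most $4^i+1\le2\cdot4^i$. At most $N$ slots close, so at most $2N+1$ are opened. An interval of depth $j\ge1$ appears only if $4^{j-1}\le N$, which gives $2^j\le2\sqrt N$.

*Choosing $w_t$.* For $\sigma=([a,b],i)$, let $\eta=2^{-i}/4$ and maintain the running products
$$Z^+_\sigma=\prod_t\big(1+\eta\,w_t(\sigma)(r_t-b)\big),\qquad Z^-_\sigma=\prod_t\big(1+\eta\,w_t(\sigma)(a-r_t)\big).$$
All factors lie in $[1/2,3/2]$. Let $\kappa_\sigma=\eta(Z_\sigma^+-Z_\sigma^-)$, evaluated before round $t$. For every $z\in[a,b]$, round $t$ increases $Z_\sigma^++Z_\sigma^-$ by at most $w_t(\sigma)\kappa_\sigma(r_t-z)$. We choose $w_t$ as follows.

- If the leftmost active slot has $\kappa\le0$, give it all the weight and take $z=-1$.
- Otherwise, if the rightmost has $\kappa\ge0$, give it all the weight and take $z=1$.
- Otherwise, two adjacent active slots have $\kappa>0\ge\kappa'$. Mix them so that $\sum_\sigma w_t(\sigma)\kappa_\sigma=0$, and take $z$ to be their common endpoint.

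In each case, the sum of $Z^+_\sigma+Z^-_\sigma$ over opened slots does not increase, except by $2$ for each newly opened slot. Hence $Z^\pm_\sigma\le4N+2$.

Let $v_J$ be the midpoint of $J$, and put $d_\sigma=\sum_tw_t(\sigma)(r_t-v_J)$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$\ln Z_\sigma^\pm\ge\eta(\pm d_\sigma-2^{-j}m_\sigma)-4\eta^2m_\sigma\ge\pm\eta d_\sigma-1.$$
Therefore $|d_\sigma|=O(L2^i)$.

*The stakes.* Obtain $\tilde w_t(\sigma)$ by rounding $w_t(\sigma)$ down to an integer power of $1+N^{-1/2}$, or to $0$ if it is below $1/(4N)$. For each active slot $\sigma=(J,i)$, stake $2^{i-j}\tilde w_t(\sigma)$ on $v_J$. Loads and products are still updated with the unrounded weights.

Rounding removes at most $m_\sigma N^{-1/2}+1/4$ from the total weight of a slot. This is $O(2^i)$, so the bound on $d_\sigma$ also holds with rounded weights. For a closed slot it is at most $m_\sigma/2$, so a closed slot keeps rounded weight at least $4^i/2$.

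*The four properties.* Give $v_J$ the type $(i,j)$, where $(J,i)$ is the last slot opened for $J$. Then
$$|e_{v_J}|\le\sum_{i'\le i}2^{i'-j}\,O(L2^{i'})=O(L4^i2^{-j}).$$
If $i\ge1$, the slot $(J,i-1)$ is closed. It has load at least $4^{i-1}$, which gives (d). It contributes mass at least $2^{i-1-j}4^{i-1}/2$, which completes (c).

The root has mass $1$. Any other value with $i=0$ belongs to a slot that is still active, so its mass is below $2^{-j}$. The numbers $2^{-j}$ sum to $1$ over the active slots. This gives (b).

The total mass is clearly at most $N$. The slots of an interval of depth $j$ have total load at most $3\cdot4^j$. Every interval other than the root is a half of a split interval, and the root splits after the first round. Therefore
$$N\le1+24\sum_{J\text{ split}}4^j\le25\sum_{J\text{ split}}4^j.$$
Each split interval has mass at least $4^j/2$, which gives (a).

*The menu.* A round uses one slot or two adjacent slots. They are determined by one endpoint and at most four indices, so there are $O(\sqrt NL^4)$ choices. As $w$ ranges over $[0,1]$, the rounded version of $(w,1-w)$ takes $O(\sqrt NL)$ values, because both coordinates are monotone. $\blacksquare$

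*Proof of Lemma 3.2.* Put $z=(v+v')/2$, $\eta=D/(80L)$ and $\gamma=16E/(D\tau)$. Start with $u_1=0$, and let $u_{t+1}$ be the projection of $u_t+\eta(r_t-z)$ onto $[0,1]$. For $u\in\{0,1\}$,
$$(u_{t+1}-u)^2\le(u_t-u)^2+2\eta(u_t-u)(r_t-z)+4\eta^2.$$
Let $\bar u_t$ be $u_t$ rounded down to a multiple of $\eta$. Telescoping, and using $\tau\ge\eta^{-2}$, gives for all $k\le\tau$
$$\sum_{t\le k}(\bar u_t-u)(r_t-z)\ge-\frac1{2\eta}-4\eta k\ge-5\eta\tau.$$
Taking $u=0$ and $u=1$, we obtain
$$G_k:=\sum_{t\le k}\bar u_t(r_t-v)\ge\frac D2\sum_{t\le k}\bar u_t-5\eta\tau,$$
$$G'_k:=\sum_{t\le k}(1-\bar u_t)(v'-r_t)\ge\frac D2\sum_{t\le k}(1-\bar u_t)-5\eta\tau.$$

Let $e,e'$ be the initial errors, with signs $s,s'\in\{\pm1\}$. In round $t$, stake $-\gamma s\bar u_t$ on $v$ and $\gamma s'(1-\bar u_t)$ on $v'$. After $k$ rounds,
$$s\,e_v=|e|-\gamma G_k,\qquad s'e_{v'}=|e'|-\gamma G'_k.$$
Stop as soon as one of these two numbers is at most $0$. This happens by round $\tau$, because
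$$\gamma(G_\tau+G'_\tau)\ge\gamma\tau(D/2-10\eta)\ge4E\ge|e|+|e'|.$$

A round changes either number by at most $2\gamma\le E/(100L^2)$. At the stopping time, both numbers are thus at least $-2\gamma$, and one of them lies in $[-2\gamma,0]$. That value is settled. Neither number has increased by more than $5\gamma\eta\tau=E/L$.

The stake vector is determined by $s$, $s'$ and $\bar u_t$, so the menu has size $O(1/\eta)=O(L/D)$. $\blacksquare$

## B Deferred Proofs From Section 4

*Proof of Theorem 1.4.* Let $\beta$ be the strategy's worst-case final value of $\sum_v|e_v|$. If Nature answers $1$ from some point on, no error ever decreases. So the positive errors sum to at most $\beta$ at all times, and the same holds for the magnitudes of the negative errors. In particular, $\|e\|_1\le2\beta$ and $|\sum_ve_v|\le\beta$ throughout. Comparing the answers $1$ and $-1$ in a single round gives $\|g_t\|_1\le\beta$.

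Fix an integer $h\ge0$, and put $k=9^h$, $w=511^{-h}$ and $s=1/(160\sqrt{kT})$. For a half-open interval $I$, write $\|e\|_I=\sum_{v\in I}|e_v|$. Nature executes $\mathrm{Run}([-1/2,1/2),h)$, defined as follows.

- $\mathrm{Run}(I,0)$ is a *visit*. Let $z$ be the center of $I$. While $\|e\|_I<s$, answer $z\pm1/2$ with a fresh uniform sign.
- For $\ell\ge1$, $\mathrm{Run}(I,\ell)$ divides $I$ into $511$ equal parts and repeats the following nine times. Execute $\mathrm{Run}(Q,\ell-1)$ on the middle remaining part $Q$. If positive errors account for at least half of $\|e\|_Q$, keep only the parts to the right of $Q$. Otherwise keep only those to its left.

There are $k$ visits, each to an interval of length $w$. If the $T$ rounds run out, the current visit is cut short and the later ones are empty. Let $\rho$ be the probability that every visit ends with $\|e\|_I\ge s$.

*Errors are preserved.* Suppose that Nature moves to the right of $Q$, and consider the values in $Q$ that have positive error at that moment. For the rest of $\mathrm{Run}(I,\ell)$, the conditional mean of each answer exceeds these values. Since stakes are nonnegative, the sum of their errors is a submartingale. Moving left is symmetric.

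So the expected value of $\|e\|_I$ at the end of $\mathrm{Run}(I,\ell)$ is at least half the expected sum of the nine quantities $\|e\|_Q$, each measured at the end of its own run. By induction,
$$2\beta\ge2^{-h}ks\rho.\tag{3}$$

*Visits use little mass.* Consider a visit to $I$ with center $z$. The quantity $\sum_{v\le z}e_v-\sum_{v>z}e_v$ stays in $[-2\beta,2\beta]$ and has drift $\sum_vg_t(v)|z-v|$. The expected mass staked outside $I$ during the visit is therefore at most $8\beta/w$.

Next consider the values $v\le z$ in $I$. Let $X$ be the sum of their errors and $a_t$ their total stake in round $t$. Before each round of the visit, $|X|<s$.

Call a round *large* if $a_t>2s$. The two possible next values of $X$ differ by $a_t$, so a large round ends the visit with probability at least $1/2$. In expectation there are at most two large rounds, and they contribute mass at most $2\beta$.

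Let $\Phi=\min\{(X+s)^2,16s^2\}$. In a round that is not large, $X$ moves by at most $2s$, with nonnegative drift and variance $a_t^2/4$. Hence $\Phi$ increases by at least $a_t^2/4$ in expectation. In a large round, $\Phi$ decreases by at most $4s^2$. It follows that $\mathbb E\sum a_t^2\le96s^2$, where the sum is over the rounds of the visit that are not large.

The values $v>z$ in $I$ are symmetric. Sum over both sides and all $k$ visits, and apply Cauchy–Schwarz to the at most $2T$ terms. The expected total mass staked during visits is at most
$$s\sqrt{384kT}+k(4\beta+8\beta/w)\le\frac18+\frac{12k\beta}{w}.$$

*Conclusion.* Suppose that $\beta\le w/(96k)$, so this expectation is at most $1/4$. If some visit fails, then all $T$ rounds were spent in visits, and their mass is at least $1/2$. Markov's inequality gives $\rho\ge1/2$. Together with (3), this shows that in all cases
$$\beta\ge\min\Big\{\frac{4599^{-h}}{96},\ \frac{(3/2)^h}{640\sqrt T}\Big\}.$$
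Take the largest $h$ with $6900^h\le\sqrt T$. The second term is then the smaller one. Since $\ln(3/2)/(2\ln6900)>0.02$, it is $\Omega(T^{-0.48})$. $\blacksquare$
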